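# Generic uniqueness and sharp Hölder stability for quasimonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider quasimonotone, possibly vector-valued, equilibrium problems in $\mathbb R^n$ on a compact convex set. The bifunction satisfies a generalized convexity condition, but no continuity, smoothness or strong monotonicity is required. A solution is nontrivial if it does not solve the unconstrained problem. We show that there is at most one nontrivial solution for every rigid motion of the constraint set outside countably many Lipschitz hypersurfaces. Our main result is quantitative. After a Gaussian affine perturbation of size $\sigma$ of a constraint set in the unit ball, the approximate solutions satisfy a square-root error bound whose constant $\kappa$ obeys $\mathbb P\{\kappa>t\}\le Cn^{3/2}/(\sigma t)$, with $C$ absolute. Hence, at almost every affine position of the constraint set, a nontrivial solution is Hölder stable with exponent $1/2$ under all convex-valued perturbations of the constraint, including solution-dependent ones. The exponent $1/2$ and the order $1/(\sigma t)$ are optimal. Variational inequalities and traffic networks are treated as particular cases.

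**Keywords** Quasiequilibrium problems · Solution maps · Quasimonotonicity · Generic uniqueness · Hölder continuity · Error bounds · Traffic networks

**Mathematics Subject Classification** 90C31 · 49J40 · 49K40

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be convex with nonempty interior, let $Y$ be a Hausdorff topological vector space, and let $f:X\times X\to Y$. Let $\Gamma:X\to2^Y$ have closed values with nonempty interiors. For a nonempty compact convex set $K\subseteq X$ we study the problem

(EP) Find $\bar x\in K$ such that $f(\bar x,y)\in\Gamma(\bar x)$ for all $y\in K$.

We regard it as the member $\lambda=\lambda_0$ of a family of quasiequilibrium problems

(QEP) Find $\bar x\in K(\bar x,\lambda)$ such that $f(\bar x,y,\lambda)\in\Gamma(\bar x,\lambda)$ for all $y\in K(\bar x,\lambda)$,

with solution sets $S(\lambda)$. Thus $K(x,\lambda_0)=K$, while the perturbed constraints may depend on $x$. Put

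$$P(x)=\{y\in X\mid f(x,y)\notin\Gamma(x)\},\qquad R(x)=\{x\}\cup\{y\in X\mid f(x,y)\notin\operatorname{int}\Gamma(x)\}.$$

A solution $x$ is called *nontrivial* if $P(x)\ne\emptyset$. A point with $P(x)=\emptyset$ solves (EP) on every set that contains it. We use two hypotheses.

(H1) For all $x,y\in X$, either $y\in R(x)$ or $x\in R(y)$.

(H2) Whenever $P(x)\neq\emptyset$, the set $P(x)$ is convex and $R(x)\subseteq\operatorname{cl}P(x)$.

Condition (H1) is the $\Gamma$-quasimonotonicity of Anh and Khanh [4, Definition 2.2]. Condition (H2) holds if every open segment from a point of $R(x)$ to a point of $P(x)$ lies in $P(x)$, which is essentially the generalized concavity of [4, Theorem 2.3(iv)]. For $Y=\mathbb R$ and $\Gamma\equiv\mathbb R_+$, it holds if $f(x,x)=0$ and $f(x,\cdot)$ is quasiconvex and semistrictly quasiconvex.

Theorem 4.1 of [4] obtains continuity of $S$ from upper semicontinuity, (H1) and a further condition (b): $f(x,y)\in\operatorname{int}\Gamma(x)$ for any two distinct solutions. In the presence of (H1), condition (b) says that the solution is unique. The hypotheses of [4, Theorem 4.2] also force uniqueness. Hölder estimates have been proved under strong forms of monotonicity or generalized monotonicity [1,3,16]. This leaves a basic question: how much stability does quasimonotonicity give by itself, at least for typical data?

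For a continuous monotone operator $T$ the answer is classical. One tilts $T$ to $T-q$. The solution map in $q$ is then maximal monotone, so it is single-valued outside countably many Lipschitz hypersurfaces [17,18] and differentiable almost everywhere [14]; see also [2]. This method is unavailable here, because $T-q$ is quasimonotone for all $q$ only if $T$ is monotone [5]. Other generic results use algebraic structure of the data [8,11]. For quasimonotone operators there are results on single-directionality of their values [6], and generic single-valuedness on budget sets has been studied in demand theory [13]. We know of no generic rate of stability for quasimonotone problems.

We leave the bifunction unchanged and move the constraint set instead. Under (H1) and (H2) we prove the following.

1. For all rigid motions $g$ outside countably many Lipschitz hypersurfaces, (EP) on $gK$ has at most one nontrivial solution (Theorem 3.1).
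2. Let $K$ lie in the unit ball and let $gk=Mk+b$ be a Gaussian perturbation, of size $\sigma$, of any affine map. With probability at least $1-\delta$, for all $\varepsilon\ge0$ simultaneously, any two $\varepsilon$-solutions on $gK$ (Definition 2.2) satisfy
$$|x-x'|\le2\varepsilon+C\,\|M\|\,n^{3/4}\sqrt{\varepsilon/(\sigma\delta)},$$
where $C$ is an absolute constant (Theorem 4.1). So at almost every affine position a nontrivial solution is stable with exponent $1/2$ (Corollary 4.1).
3. The exponent is optimal. For $n\ge2$ there are a $C^1$ pseudoconvex objective and a box such that every larger exponent fails at every position in an open set, even for translations (Example 4.2).

The cone argument behind the first result is modelled on the monotone case [17]. The second rests on a planar covering lemma, which combines Vitali's selection with thin sets similar to the caps of [9]. Its probabilistic form follows smoothed analysis [15].

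Section 2 introduces approximate solutions. Section 3 treats uniqueness and continuity, and Sect. 4 contains the main theorem. Section 5 applies the results to quasivariational inequalities and traffic networks.

We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^n$, and $d_H$ for the Hausdorff distance. An operator $T:X\to2^{\mathbb R^n}$ is *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$, for all $x^*\in T(x)$ and $y^*\in T(y)$. "Almost every" refers to Lebesgue measure.

## 2 Approximate solutions

We first isolate the property that the proofs use. A triple $(x,p,\gamma)\in\mathbb R^n\times\mathbb S\times\mathbb R$ stands for the point $x$ together with the half-space $\{u\mid\langle p,u\rangle\le\gamma\}$.

**Definition 2.1** A closed set $\mathcal C$ of such triples is a *quasimonotone system* if any two of its members, possibly equal, satisfy
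$$\langle p,x'\rangle\le\gamma\quad\text{or}\quad\langle p',x\rangle\le\gamma'.\tag{1}$$

Condition (1) is preserved under limits. Hence, under (H1), the set
$$\mathcal C_f=\operatorname{cl}\{(x,p,\gamma)\mid x\in X,\ \langle p,u\rangle\le\gamma\ \text{ for all }u\in R(x)\}$$
is a quasimonotone system. For a quasimonotone operator $T$, so is
$$\mathcal C_T=\operatorname{cl}\{(x,p,\langle p,x\rangle)\mid p=x^*/|x^*|,\ 0\ne x^*\in T(x)\}.$$

**Definition 2.2** Let $\mathcal C$ be a quasimonotone system, let $K\subseteq\mathbb R^n$ be nonempty and compact, and let $\varepsilon\ge0$.

(i) A point $x$ is an *$\varepsilon$-solution on $K$* if $\operatorname{dist}(x,K)\le\varepsilon$ and there is $(x,p,\gamma)\in\mathcal C$ with $\langle p,y\rangle\ge\gamma-\varepsilon$ for all $y\in K$.

(ii) For an affine map $g$ of $\mathbb R^n$, a pair $(k,p)\in K\times\mathbb S$ is an *$\varepsilon$-pair at $g$* if there is $(x,p,\gamma)\in\mathcal C$ with $|x-gk|\le\varepsilon$ and $\langle p,gl\rangle\ge\gamma-\varepsilon$ for all $l\in K$.

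Every $\varepsilon$-solution on $gK$ lies within $\varepsilon$ of $gk$ for some $\varepsilon$-pair $(k,p)$ at $g$. The next lemma relates these notions to (QEP).

**Lemma 2.1** *Assume (H1) and take $\mathcal C=\mathcal C_f$. Let $K'$ be convex with $d_H(K',K)\le\eta$, and let $x\in K'\cap X$. Suppose that a nonempty convex set $P'$ is disjoint from $K'$ and that $R(x)\subseteq\operatorname{cl}P'+\eta'\mathbb B$. Then $x$ is an $(\eta+\eta')$-solution on $K$. In particular, under (H2), nontrivial solutions of (EP) are $0$-solutions.*

*Proof* By separation there are $p\in\mathbb S$ and $\gamma$ with $\langle p,u\rangle\le\gamma\le\langle p,y\rangle$ for $u\in P'$ and $y\in K'$. Then $(x,p,\gamma+\eta')\in\mathcal C_f$. Moreover $\langle p,y\rangle\ge\gamma-\eta$ on $K$, and $\operatorname{dist}(x,K)\le\eta$. For the last statement take $K'=K$ and $P'=P(x)$. □

Quasimonotonicity enters only through the following comparison of two positions.

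**Lemma 2.2** *If $(k,p)$ is an $\varepsilon$-pair at $g$ and $(k',p')$ is an $\varepsilon'$-pair at $g'$, then*
$$\langle p,(g'-g)k'\rangle\le\varepsilon+\varepsilon'\quad\text{or}\quad\langle p',(g-g')k\rangle\le\varepsilon+\varepsilon'.\tag{2}$$

*Proof* Let $(x,p,\gamma)$ and $(x',p',\gamma')$ be the corresponding triples. If $\langle p,x'\rangle\le\gamma$, then
$$\langle p,g'k'\rangle\le\gamma+\varepsilon'\le\langle p,gk'\rangle+\varepsilon+\varepsilon'.$$
The other alternative of (1) is symmetric. □

## 3 Continuity of solution maps

Let $\mathcal G$ be the group of rigid motions, viewed as a submanifold of the linear space of affine maps. A *Lipschitz hypersurface* in $\mathcal G$ is a set that, in some chart, is contained in the graph of a Lipschitz function over a hyperplane.

**Theorem 3.1** *Let $\mathcal C$ be a quasimonotone system and let $K$ be nonempty and compact. The set $N$ of those $g\in\mathcal G$ for which $gK$ has two distinct $0$-solutions is covered by countably many Lipschitz hypersurfaces.*

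*Proof* Let $Z$ be the set of all $(g,k,p,l,q)$ such that $g\in\mathcal G$, $k\neq l$, and $(k,p)$ and $(l,q)$ are $0$-pairs at $g$. Its projection to $\mathcal G$ is $N$.

Fix a point of $Z$ and put $x=gk$, $y=gl$. Applying (1) to a triple and itself gives $\langle p,y-x\rangle\ge0$ and $\langle q,x-y\rangle\ge0$. We claim that some affine vector field $V$ with skew-symmetric linear part satisfies
$$\langle p,V(y)\rangle>0>\langle q,V(x)\rangle.\tag{3}$$
If $p\ne q$, take $V\equiv p-q$. If $p=q$, then $\langle p,y-x\rangle=0$. With $m=(x+y)/2$, take
$$V(u)=\langle y-x,u-m\rangle p-\langle p,u-m\rangle(y-x).$$
The two sides of (3) are then $\pm|y-x|^2/2$.

The map $V\circ g$ is a tangent vector to $\mathcal G$ at $g$. Choose a $C^1$ parametrization $\psi$ of $\mathcal G$ near $g$, and let $e$ be the coordinate vector of $V\circ g$. By (3) and continuity, there are a neighborhood $U$ of our point in $Z$ and an open cone $Q\ni e$ with the following property. If $(\psi(\xi_i),k_i,p_i,l_i,q_i)\in U$ for $i=1,2$ and $\xi_2-\xi_1\in Q$, then
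$$\langle p_1,(\psi(\xi_2)-\psi(\xi_1))l_2\rangle>0>\langle q_2,(\psi(\xi_2)-\psi(\xi_1))k_1\rangle.$$
These inequalities contradict (2) for the pairs $(k_1,p_1)$ and $(l_2,q_2)$. Hence no two points of the projection of $U$ have a coordinate difference in $Q$. That projection therefore lies in a Lipschitz graph over $e^\perp$. Since $Z$ is a separable metric space, countably many such neighborhoods cover it. □

**Corollary 3.1** *Assume (H1) and (H2), let $K$ be compact and convex, and take $\mathcal C=\mathcal C_f$. Let $g\in\mathcal G\setminus N$ be such that $gK\subseteq X$ and $P(x)\ne\emptyset$ on $gK$. If (QEP) reduces at $\lambda_0$ to (EP) on $gK$, and $S$ has nonempty values and is upper semicontinuous at $\lambda_0$, then $S$ is continuous at $\lambda_0$.*

*Proof* By Lemma 2.1 and Theorem 3.1, $S(\lambda_0)$ is a singleton. For a map with nonempty values, upper semicontinuity at such a point implies lower semicontinuity. □

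*Remark 3.1* Sufficient conditions for upper semicontinuity are given in [4, Sect. 2]. So, in the setting of Corollary 3.1, condition (b) of [4, Theorem 4.1] holds automatically outside a set of positions of codimension one.

The following example explains the two restrictions in our setting.

*Example 3.1* (a) For $p\in\mathbb S$ and any continuous $\theta\ge0$, the operator $T(x)=\theta(x)p$ is quasimonotone. Every zero of $\theta$ in $K$ solves the variational inequality. Thus trivial solutions can form an arbitrary closed subset of $K$, and they must be excluded, as in [7].

(b) Let $n=1$ and $K(x)=\{2x-x^3\}$. For any $f$ with $f(x,x)\in\Gamma(x)$, the problem with constraint $gK(x)$ has three solutions for all affine $g$ near the identity. Thus the unperturbed constraint cannot be allowed to depend arbitrarily on $x$.

## 4 Hölder continuity of solution maps

Fix a quasimonotone system $\mathcal C$ and a nonempty compact set $K\subseteq\mathbb B$. For an affine map $gk=Mk+b$, let $\kappa(g)\in[0,\infty]$ be the infimum of all $t\geq0$ such that
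$$|k_1-k_2|^2\le t\varepsilon\quad\text{for all }\varepsilon\ge0\text{ and all }\varepsilon\text{-pairs }(k_1,p_1),(k_2,p_2)\text{ at }g.$$
If $\kappa(g)<\infty$, any two $\varepsilon$-solutions on $gK$ satisfy
$$|x_1-x_2|\le2\varepsilon+\|M\|\sqrt{\kappa(g)\varepsilon}.\tag{4}$$

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $g$ be obtained from any affine map of $\mathbb R^n$ by adding independent $N(0,\sigma^2)$ variables to the entries of its matrix and of its translation vector. Then, for every quasimonotone system, every nonempty compact $K\subseteq\mathbb B$ and every $t>0$,*
$$\mathbb P\{\kappa(g)>t\}\le\frac{C\,n^{3/2}}{\sigma t}.$$
*In particular, $\kappa(g)<\infty$ for almost every affine map $g$.*

The difficulty is to control all scales $\varepsilon$ at once. Summing estimates for single scales would lose a logarithm, and the following lemma avoids this loss. We identify an affine function $L(s)=as+\beta$ on $\mathbb R$ with the point $(a,\beta)\in\mathbb R^2$.

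**Lemma 4.1** *Let $\mu,h>0$, let $L_0$ be affine, and let $\mathcal E$ be a set of affine functions with $|L-L_0|\le h$ on $[-1,1]$. Suppose that each $L\in\mathcal E$ is assigned an interval $I_L\subseteq[-1,1]$ of length $\theta_L>0$, and put $\varepsilon_L=\theta_L^2/\mu$. Assume that, for all $L,L'\in\mathcal E$,*
$$L'-L\le\varepsilon_L+\varepsilon_{L'}\ \text{ on }I_{L'}\qquad\text{or}\qquad L-L'\le\varepsilon_L+\varepsilon_{L'}\ \text{ on }I_L.\tag{5}$$
*Then the outer Lebesgue measure of $\mathcal E$ is at most $4000\,(h+4/\mu)/\mu$.*

*Proof* Let $J_L$ be the open middle third of $I_L$. Consider the parallelogram
$$Z_L=\{(s,\zeta)\mid s\in J_L,\ \ L(s)+\varepsilon_L<\zeta<L(s)+2\varepsilon_L\},$$
whose area is $|Z_L|=\theta_L\varepsilon_L/3$. Since $\varepsilon_L\le4/\mu$, all these parallelograms lie in one set of area $4(h+4/\mu)$.

For $j=0,1,\dots$ in turn, consider the $L$ with $2^{-j-1}<\mu\varepsilon_L/4\le2^{-j}$. Among them choose a maximal family whose parallelograms are disjoint from each other and from those already chosen. The chosen family is countable. For every $L'\in\mathcal E$ there is a chosen $L$ with
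$$Z_L\cap Z_{L'}\ne\emptyset\quad\text{and}\quad\varepsilon_{L'}\le2\varepsilon_L.$$

Fix such $L$ and $L'$. Write $\varepsilon,\theta,\varepsilon',\theta'$ for their parameters, and put $D=L'-L$. If $(s,\zeta)\in Z_L\cap Z_{L'}$, then
$$\varepsilon-2\varepsilon'<D(s)<2\varepsilon-\varepsilon'.\tag{6}$$

Suppose that the first alternative of (5) holds. The affine function $\varepsilon+\varepsilon'-D$ is nonnegative on $I_{L'}$, and by (6) it is less than $3\varepsilon'$ at $s$. The point $s$ is at distance at least $\theta'/3$ from both ends of $I_{L'}$. Hence the slope of $D$ has absolute value at most
$$9\varepsilon'/\theta'=9\theta'/\mu\le9\sqrt2\,\theta/\mu.$$
Under the second alternative, $\varepsilon+\varepsilon'+D$ is nonnegative on $I_L$ and less than $3\varepsilon$ at $s$. The slope then has absolute value at most $9\theta/\mu$.

In both cases it is less than $13\theta/\mu=13\varepsilon/\theta$ in absolute value. By (6), $|D(s)|<3\varepsilon$. At the midpoint $m$ of $I_L$ we therefore have $|D(m)|<3\varepsilon+13\varepsilon/6<6\varepsilon$.

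The map $(a,\beta)\mapsto(a,am+\beta)$ preserves area. So all the $L'$ associated with a given $L$ lie in a set of area
$$\frac{26\theta}{\mu}\cdot12\varepsilon=\frac{936}{\mu}\,|Z_L|.$$
Summing over the chosen $L$, whose parallelograms are disjoint, proves the lemma. □

We apply this lemma to two-parameter families of positions in which all points move along one direction. For $v,w\in\mathbb S$ and $c,\mu>0$, let $E(v,w,c,\mu)$ be the set of affine maps $g$ at which, for some $\varepsilon\ge0$, there are $\varepsilon$-pairs $(k_1,p_1)$ and $(k_2,p_2)$ with
$$|\langle p_1,v\rangle|\ge c,\qquad|\langle p_2,v\rangle|\ge c,\qquad\langle w,k_1-k_2\rangle^2>\mu\varepsilon/c.\tag{7}$$
Because $\mathcal C$ is closed, the set of all $(g,v,w)$ with $g\in E(v,w,c,\mu)$ is a projection of a locally closed subset of a Euclidean space. It is therefore $\sigma$-compact. The same holds for $\{\kappa>t\}$ and for the events used below.

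**Lemma 4.2** *Let $g_*$ be an affine map and put $g_Lk=g_*k+L(\langle w,k\rangle)v$. If the coefficients of $L$ are independent $N(0,\sigma^2)$ variables, then*
$$\mathbb P\{g_L\in E(v,w,c,\mu)\}\le\frac{C_0}{\sigma\mu},$$
*where $C_0$ is an absolute constant.*

*Proof* We may assume $\sigma\mu\ge4$. For each $L$ in the event choose $\varepsilon$ and pairs satisfying (7). Let $I_L$ be the interval with ends $\langle w,k_1\rangle$ and $\langle w,k_2\rangle$. In the notation of Lemma 4.1,
$$\varepsilon/c<\varepsilon_L\le4/\mu.$$
We split the event according to the signs that can occur for $\langle p_1,v\rangle$ and $\langle p_2,v\rangle$.

*Both signs positive.* Take $L,L'$ of this type and put $D=L'-L$, so that $(g_{L'}-g_L)k=D(\langle w,k\rangle)v$. By Lemma 2.2, for each end $z$ of $I_L$ and each end $z'$ of $I_{L'}$,
$$D(z')\le\varepsilon_L+\varepsilon_{L'}\quad\text{or}\quad-D(z)\le\varepsilon_L+\varepsilon_{L'}.$$
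If the first inequality fails at one end of $I_{L'}$, the second holds at both ends of $I_L$. Since $D$ is affine, (5) follows.

Partition the plane of coefficients into squares of side $\sigma$, and apply Lemma 4.1 with $h=\sigma$. In each square, the set of $L$ of this type has measure at most $8000\sigma/\mu$. The suprema of the Gaussian density over the squares have a sum of at most $C_1/\sigma^2$, with $C_1$ absolute. So this case has probability at most $8000C_1/(\sigma\mu)$.

*Both signs negative.* Replace $v$ by $-v$ and $L$ by $-L$.

*Opposite signs.* Fix the slope $a$, and suppose that $(a,\beta)$ and $(a,\beta')$ are of this type, with $\beta<\beta'$. Use the pair with $\langle p,v\rangle\ge c$ at the first position and the pair with $\langle p',v\rangle\le-c$ at the second. Either alternative of (2) gives $\beta'-\beta\le(\varepsilon+\varepsilon')/c<8/\mu$. Thus $\beta$ is confined to an interval of length $8/\mu$, and this case has probability at most $8/(\sqrt{2\pi}\,\sigma\mu)$. □

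*Proof of Theorem 4.1* Fix $v,w\in\mathbb S$. The maps $k\mapsto\langle w,k\rangle v$ and $k\mapsto v$ are orthonormal in the Euclidean space of pairs $(M,b)$. Hence $g=g_*+L(\langle w,\cdot\rangle)v$, where the coefficients of $L$ are independent $N(0,\sigma^2)$ variables and are independent of $g_*$. Conditioning on $g_*$ and using Lemma 4.2, we get
$$\mathbb P\{g\in E(v,w,c,\mu)\}\le C_0/(\sigma\mu).\tag{8}$$

Now let $v,w$ be independent and uniformly distributed on $\mathbb S$, and put $c=1/(4\sqrt n)$. For each $u\in\mathbb S$ we have the standard bound
$$\mathbb P\{|\langle u,v\rangle|<c\}\le c\sqrt n=1/4.$$
If $\kappa(g)>t$, there are $\varepsilon$-pairs at $g$ with $|k_1-k_2|^2>t\varepsilon$. With probability at least $1/4$ in $(v,w)$,
$$|\langle p_1,v\rangle|\ge c,\qquad|\langle p_2,v\rangle|\ge c,\qquad|\langle w,k_1-k_2\rangle|\ge c|k_1-k_2|.$$
For such $(v,w)$, condition (7) holds with $\mu=c^3t$. Fubini's theorem and (8) give
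$$\tfrac14\,\mathbb P\{\kappa(g)>t\}\le\frac{C_0}{\sigma c^3t}=\frac{64\,C_0\,n^{3/2}}{\sigma t}.$$
The last assertion follows because the Gaussian measure and Lebesgue measure have the same null sets. □

After rescaling, the almost everywhere conclusion applies to any nonempty compact set $K$. We now return to (QEP).

**Corollary 4.1** *Assume (H1) and (H2), and let $K$ be nonempty, compact and convex. The following holds for almost every affine map $g$ such that $gK\subseteq X$ and (EP) on $gK$ has a nontrivial solution $\bar x$. Let $x\in S(\lambda)$, where $K(x,\lambda)\subseteq X$ is convex and $d_H(K(x,\lambda),gK)\le\eta\le1$. Then*
$$|x-\bar x|\le\ell\sqrt\eta,$$
*with $\ell$ independent of $\lambda$, $x$ and $\eta$, in each of the following cases.*

*(a) The maps $f$ and $\Gamma$ do not depend on $\lambda$, and $x$ is nontrivial.*

*(b) $Y=\mathbb R$, $\Gamma\equiv\mathbb R_+$, $X$ is bounded, and $f(u,\cdot)$ is convex with $f(u,u)=0$ for all $u\in X$. There is a fixed $\tau>0$ such that each $u\in X$ within $\tau$ of $gK$ has $f(u,y)\le-\tau$ for some $y\in X$. Finally, $\sup|f(\cdot,\cdot,\lambda)-f|\le\eta<\tau/2$.*

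*Proof* Take $\mathcal C=\mathcal C_f$ and $g$ with $\kappa(g)<\infty$. By Lemma 2.1, $\bar x$ is a $0$-solution on $gK$. By (4), it suffices to show that $x$ is an $O(\eta)$-solution.

In case (a), apply Lemma 2.1 with $K'=K(x,\lambda)$ and $P'=P(x)$.

In case (b) we may assume $\eta>0$. The convex set $P'=\{y\in X\mid f(x,y)<-\eta\}$ is disjoint from $K(x,\lambda)$. Choose $y$ with $f(x,y)\le-\tau$, and put $r=2\eta/\tau$. Then $(1-r)u+ry\in P'$ for every $u\in R(x)$. So Lemma 2.1 applies with $\eta'=r\operatorname{diam}X$. □

*Remark 4.1* In (b) the perturbed bifunctions need not be continuous, convex or quasimonotone. Unlike the estimates of [1,3,16], these require no strong monotonicity of any kind. In exchange, they hold at almost every position instead of every position.

The next two examples show that the estimates are sharp.

*Example 4.1* Let $T\equiv p\in\mathbb S$ and $K=[-1,1]e_1$. Let the mean $M_0$ of $M$ satisfy $\langle p,M_0e_1\rangle=0$. Both $(e_1,p)$ and $(-e_1,p)$ are $\varepsilon$-pairs for $\varepsilon=2|\langle p,Me_1\rangle|$. Hence $\kappa(g)\ge2/|\langle p,Me_1\rangle|$, and
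$$\mathbb P\{\kappa(g)>t\}\ge\frac{1}{2\sigma t}\qquad\text{when }\sigma t\ge2.$$
For $n\ge2$, the same example shows that the set $N$ of Theorem 3.1 can be a hypersurface, and that translations alone need not produce uniqueness.

*Example 4.2* The exponent $1/2$ cannot be improved, even if the only perturbations are translations. Let $n\ge2$ and write points as $(z,\zeta)\in\mathbb R^{n-1}\times\mathbb R$. For $a\in\mathbb R^{n-1}$ and $r\in\mathbb R$ put
$$h(a,r)=\frac{|a|^2}{2}+r+\frac14\sum_{j\ge1}\frac{\sin(2^ja_1)\sin(4^jr)}{j^2\,4^{j}}.$$
The function $h$ is $C^1$, with $\frac12\le\partial_rh\le\frac32$ and $\frac12I\preceq\nabla_a^2h\preceq\frac32I$. Its conjugate $h^*(z,r)$ with respect to $a$ is therefore $C^1$ and convex in $z$, and $-\frac32\le\partial_rh^*\le-\frac12$.

Define $\Phi(z,\zeta)=r$ by the equation $h^*(z,r)=\zeta$. Then $\Phi$ is $C^1$, its gradient never vanishes, and $\{\Phi\le r\}=\{\zeta\ge h^*(z,r)\}$ is convex. So $\Phi$ is pseudoconvex and $T=\nabla\Phi$ is pseudomonotone. The solutions of the associated variational inequality are the minimizers of $\Phi$.

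By Fenchel's equality, the minimum of $\Phi$ on the half-space $\{\zeta\le\langle a,z\rangle+\beta\}$ is the number $r$ with $h(a,r)=-\beta$. It is attained only at the boundary point with $z=\nabla_ah(a,r)$. For $(a,\beta)=0$ this point is the origin.

Let $K=[-1,1]^{n-1}\times[-1,0]$. For $g$ near the identity, the top facet of $gK$ bounds such a half-space and contains its minimizer. That point is then the unique solution on $gK$. A vertical translation of $gK$ changes only $\beta$, and $r$ is a bi-Lipschitz function of $\beta$. The first coordinate of the solution is
$$z_1(r)=a_1+\sum_{j\ge1}c_j\sin(4^jr),\qquad c_j=\frac{\cos(2^ja_1)}{4j^2\,2^j}.$$

Suppose that $|z_1(r)-z_1(r_0)|\le\ell|r-r_0|^\alpha$ near some $r_0$, with $\frac12<\alpha\le1$. Since $z_1$ is bounded, the estimate holds for all $r$ after enlarging $\ell$. We use the standard test for lacunary series (cf. [10]). Choose a Schwartz function $\chi$ such that $\int\chi(s)e^{i\omega s}ds$ equals $1$ at $\omega=1$ and vanishes outside $(\frac12,2)$. Then
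$$\tfrac12|c_j|=\Big|\int\chi(s)\big(z_1(r_0+4^{-j}s)-z_1(r_0)\big)\,ds\Big|=O(4^{-j\alpha}).$$
This forces $\cos(2^ja_1)\to0$, which is impossible because $\cos2\vartheta=2\cos^2\vartheta-1$. Thus every exponent above $1/2$ fails at every position near the identity. In particular the solution map is nowhere differentiable there, in contrast with the monotone theorem of [14].

*Remark 4.2* We do not claim that the factor $n^{3/2}$ is optimal. The proof of Theorem 4.1 uses rank-one changes of $M$. For rigid motions we have proved generic uniqueness and continuity, but no rate.

## 5 Particular cases

### 5.1 Quasivariational inequalities

Let $T:X\to2^{\mathbb R^n}$ be quasimonotone, with no other assumption. A point $\bar x\in K$ is a *nontrivial solution* of the variational inequality on $K$ if some nonzero $\bar x^*\in T(\bar x)$ satisfies $\langle\bar x^*,y-\bar x\rangle\ge0$ for all $y\in K$. These points are $0$-solutions for $\mathcal C_T$, so Theorem 3.1 applies to them.

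**Corollary 5.1** *Let $K$ be nonempty, compact and convex. For almost every affine map $g$ such that the variational inequality on $gK$ has a nontrivial solution $\bar x$, there is $\ell>0$ with the following properties.*

*(a) For all $x\in gK\cap X$ and all nonzero $x^*\in T(x)$,*
$$|x-\bar x|^2\le\ell\,\max_{y\in gK}\frac{\langle x^*,x-y\rangle}{|x^*|}.$$

*(b) Let $x\in K'\cap X$, where $d_H(K',gK)\le\eta\le1$. Suppose that $\langle u^*,y-x\rangle\ge0$ for all $y\in K'$, and that $|u^*-x^*|\le\eta|x^*|$ for some nonzero $x^*\in T(x)$. Then $|x-\bar x|\le\ell\sqrt\eta$.*

*Proof* Take $\mathcal C=\mathcal C_T$ and $g$ with $\kappa(g)<\infty$.

In (a), write $x=gk$ and let $\varepsilon$ be the maximum on the right. Then $(k,x^*/|x^*|)$ is an $\varepsilon$-pair, and the definition of $\kappa$ gives the estimate.

In (b), for $y\in gK$ choose $y'\in\operatorname{cl}K'$ with $|y-y'|\le\eta$. Then
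$$\langle x^*,y-x\rangle\ge-\eta|x^*|\,(1+|y'-x|)\ge-\eta|x^*|\,(3+\operatorname{diam}gK).$$
So $x$ is an $\varepsilon$-solution on $gK$ with $\varepsilon=(3+\operatorname{diam}gK)\eta$, and (4) applies. □

Part (a) is the gap-function error bound familiar from strongly monotone problems. In part (b) the set $K'$ may depend on $x$, so it covers every quasivariational inequality close to the given problem.

### 5.2 Traffic network problems

We use the path model of [4, Sect. 5.2]. There are $n$ paths, a compact box $A\subseteq\mathbb R^n_+$ of capacity restrictions, and an incidence matrix $\phi$ between origin–destination pairs and paths. The feasible flows for a demand vector $d$ form the set
$$K(d)=\{F\in A\mid\phi F=d\}.$$

General affine maps do not respect this structure. Since costs are positive, however, two parameters per path are enough. Suppose that one unit of demand on path $s$ generates $a_s>0$ units of traffic, for instance the reciprocal of the vehicle occupancy. Let $\beta_s>0$ be a background flow on that path, and write $gF=(a_sF_s+\beta_s)_s$. If $T$ is the cost per unit of traffic, a unit of demand on path $s$ pays $a_sT_s(gF)$.

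For a possibly flow-dependent demand $d(\cdot)$, a flow $H\in K(d(H))$ is an *equilibrium* if
$$\sum_sa_sT_s(gH)(F_s-H_s)\ge0\qquad\text{for all }F\in K(d(H)).$$

**Corollary 5.2** *Let $T:\mathbb R^n_+\to(0,\infty)^n$ be continuous and quasimonotone, and let $d$ be a constant demand with $K(d)\ne\emptyset$. For almost every $(a,\beta)\in(0,\infty)^{2n}$ there is a unique equilibrium $\bar H$, and there is $\ell>0$ with the following property. Replace $d$ by any flow-dependent demand $d'(\cdot)$ and $T$ by any cost $T'$, with $\sup|d'-d|\le\eta$ and $\sup|T'-T|\le\eta$. Then every equilibrium $H$ of the new problem satisfies*
$$|H-\bar H|\le\ell\sqrt\eta.$$

*Proof* The equilibria for the demand $d$ correspond, through $x=gH$, to the solutions of the variational inequality for $T$ on $gK(d)$. They exist because $T$ is continuous and $gK(d)$ is compact and convex.

After a change of units, $K(d)\subseteq\mathbb B$. It suffices to consider, for each integer $\rho$, the parameters with $gA\subseteq[0,\rho]^n$. Let $\mathcal C$ be the system of the restriction of $T$ to this cube. There is $c>0$ such that $|T|\ge c$ on the cube and $p_s\ge c$ for all $(x,p,\gamma)\in\mathcal C$ and all $s$.

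If $\kappa(g)>t$, then $g\in E(e_s,e_s,c,ct/n)$ for some $s$. Give $(a,\beta)$ the standard Gaussian distribution, and apply Lemma 4.2 to each pair $(a_s,\beta_s)$, conditionally on the others. We obtain
$$\mathbb P\{\kappa(g)>t\}\le\frac{C_0n^2}{ct}.$$
So $\kappa(g)<\infty$ almost everywhere, which gives uniqueness.

For a perturbed equilibrium $H$, the set $K(d'(H))$ is nonempty. By Hoffman's error bound [12], its Hausdorff distance from $K(d)$ is at most a constant times $\eta$. Also $|T'(gH)-T(gH)|\le(\eta/c)|T(gH)|$. For small $\eta$, the computation in Corollary 5.1(b) shows that $gH$ is an $O(\eta)$-solution on $gK(d)$, and (4) gives the estimate. For the remaining $\eta$ it follows from the boundedness of $A$. □

*Remark 5.1* Corollaries 5.6 and 5.7 of [4] give continuity of traffic equilibria under hypotheses on the unknown equilibrium set. For a constant unperturbed demand and almost every $(a,\beta)$, Corollary 5.2 needs no such hypothesis and also gives a rate.
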